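# Round-Limited UCB: Regret Lower Bounds for Resetting the Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The EUCBV algorithm (Mukherjee et al. 2018) samples optimistically at every timestep and resets its confidence level at the end of each round. We determine how far this design can be taken with $m$ rounds, $K$ arms and horizon $T$. Let $N=T/K$, and allow the levels, the active arms and the round lengths to be chosen from the data. We prove that the best possible *gap-independent* regret is $\Theta\big(\sqrt{KT\log^{(m)}N}\big)$, where $\log^{(m)}$ is the $m$-fold iterated logarithm. Hence $\log^*N\pm O(1)$ rounds are necessary and sufficient for $O(\sqrt{KT})$ regret. The *gap-dependent* bound $O(K\log(T\Delta^2/K)/\Delta)$ takes $\Theta(\log\log N)$ rounds, and an *anytime* bound of $O(\sqrt{Kt})$ takes $\Theta(\log N)$ rounds. The matching algorithms use variance estimates and work for all $T\ge K$. We also show that EUCBV itself has worst-case regret $\Omega(\sqrt{KT\log T})$ however its parameters are tuned, contrary to the bound claimed for it.

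## 1 Introduction

We consider a stochastic multi-armed bandit with $K\ge2$ arms and horizon $T\ge K$. Arm $i$ yields independent rewards in $[0,1]$ with mean $r_i$ and variance $\sigma_i^2$. Write $*$ for an optimal arm, $\Delta_i=r_*-r_i$ for the gaps, and $\Delta$ for the smallest positive gap. If $z_i(t)$ counts the pulls of arm $i$ in the first $t$ steps, the expected regret is
$$R_t=\sum_{i=1}^K\Delta_i\,\mathbb E[z_i(t)].$$

Many algorithms pull the arm that maximizes its sample mean plus a bonus of order $\sqrt{\ell/z_i}$. We call $\ell$ the *level*. A high level wastes pulls on poor arms, while a low level risks abandoning the optimal one. Mukherjee et al. (2018) address this by working in rounds and lowering the level after each round. We ask what any rule for choosing the rounds and levels can achieve.

### 1.1 Related Work

UCB1 (Auer, Cesa-Bianchi and Fischer 2002) and UCBV (Audibert, Munos and Szepesvári 2009) use a level of order $\log t$. The minimax regret is of order $\sqrt{KT}$ (Auer et al. 2002). It is attained by MOSS (Audibert and Bubeck 2009) and its anytime version (Degenne and Perchet 2016), which change an arm's level with each pull. OCUCB (Lattimore 2015) uses a level of order $\log(T/t)$, changed at every step, and attains both the minimax rate and the gap-dependent bound above.

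The closest lower bounds concern particular tunings. Kalvit and Zeevi (2021) show that levels proportional to $\log t$ give worst-case regret of order $\sqrt{T\log T}$ with two arms. Han, Khamaru and Zhang (2024) give a precise regret formula for Gaussian rewards and a sufficiently large constant level. They deduce an $\Omega(\sqrt{KT\log T})$ bound for the standard choice. Salomon, Audibert and El Alaoui (2011) study general exploration functions from the viewpoint of consistency. We know of no earlier bound in terms of the number of resets, or for levels chosen from the data.

A second line of work forbids feedback within a round. UCB-Improved (Auer and Ortner 2010) is of this kind. Such batched algorithms need order $\log\log T$ rounds to reach the minimax rate (Perchet et al. 2016; Gao et al. 2019). From Gao et al. we borrow the device of comparing random round boundaries with fixed time windows. Their argument rests on the learner being blind during a round, so it does not cover optimistic sampling. A $\log^*$ round complexity, in the number of arms, is known for the different problem of identifying the best arms (Agarwal et al. 2017).

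### 1.2 Our Contributions

Table 1 summarizes our lower bounds and the matching upper bounds. Its first two rows concern the two guarantees sought by Mukherjee et al. The third concerns the anytime version that they leave open.

**Table 1: The cost of using $m$ rounds, with $N=T/K$**

| Target regret | Best extra factor with $m$ rounds | Rounds for a constant factor |
|---|---|---|
| $\sqrt{KT}$ | $\Theta\big(\sqrt{\log^{(m)}N}\big)$ | $\log^*N\pm O(1)$ |
| $K\log(T\Delta^2/K)/\Delta$ | $(\log N/\log\log N)^{1/m}$, within a factor $O(m)$ | $\Theta(\log\log N)$ |
| $\sqrt{Kt}$ for all $t\le T$ | $\Theta\big(\sqrt{1+(\log N)/m}\big)$ | $\Theta(\log N)$ |

The hidden constants do not depend on $K$, $T$ or $m$. The first row measures the value of the main design choice in EUCBV. Sampling optimistically inside a round cuts the number of rounds from order $\log\log T$ to $\log^*T$, and no further.

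Section 2 defines the algorithms, Section 3 states the results, and Section 4 proves them from five lemmas. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Algorithms: Optimistic Sampling in Rounds

**2.1 Notations.** Let $\hat r_{i,z}$ be the mean of the first $z$ rewards of arm $i$. At a given step, $z_i$, $\hat r_i$ and $\hat v_i$ denote the current count, sample mean and sample variance (normalized by $z_i$). Real arguments of $z_i(\cdot)$ and $R_t$ are rounded down. Put
$$\operatorname{Log}y=\max\{1,\log_2y\},\qquad \lambda_0=N,\qquad\lambda_j=\operatorname{Log}\lambda_{j-1},\qquad A_m=(\lambda_1/\lambda_2)^{1/m}.$$
Then $\log^*N$ is the least $j$ with $\lambda_j=1$. Let $V$ be any positive upper bound on $\sum_i\sigma_i^2$. No algorithm is told $V$.

The letters $c,C$ denote positive constants that may change from line to line. They depend at most on the parameter $\kappa$ below.

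**2.2 The class.** Fix $\kappa\ge1$ and $\gamma\in[0,1]$, and let $g(y)=\sqrt y+\gamma y$. A *round-limited UCB algorithm* pulls each arm once and then proceeds in rounds.

1. At the start of a round it chooses the round's length, a nonempty set of active arms, and a level $\ell_i\ge0$ for each active arm. These choices may depend on the whole history and on private randomness. Discarded arms may be brought back.
2. At each step of the round it pulls an active arm with the largest index $U_i$. The index may be any function of the history that satisfies
$$\sqrt{\hat v_i}\;g(\ell_i/z_i)\le U_i-\hat r_i\le\kappa\,g(\ell_i/z_i).\tag{1}$$

With $\kappa=3/2$, condition (1) covers the bonuses of UCB1, UCBV and EUCBV. The class also contains every batched algorithm that begins with one pull per arm. Indeed, the bonus $\sqrt{\ell_i/z_i}$ with $\ell_i=\Lambda(n_i-\frac12)$ and $\Lambda$ large brings the counts to any prescribed values $n_i$.

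**2.3 EUCBV.** This algorithm also removes arms in the middle of a round, so we treat it separately. The *EUCBV rule with levels $(\ell_t)$* uses the bonus $c_i=\sqrt{(\hat v_i+2)\ell_t/z_i}$ at step $t$. It pulls a surviving arm maximizing $\hat r_i+c_i$. It then permanently removes every arm $i$ with $\hat r_i+c_i<\max_j(\hat r_j-c_j)$, where $j$ ranges over the survivors.

The published algorithm has parameters $\rho,\psi$ and sets $M=\lfloor\frac12\log_2(T/e)\rfloor$. Its level in round $j=0,\dots,M+1$ is $\frac\rho4\ln(\psi T2^{-j})$. Round $j\le M$ lasts at most $K\max\{1,\lceil2^{j-1}\ln(\psi T4^{-j})\rceil\}$ steps, and the last round runs until $T$.

**2.4 Staircase-UCBV.** Our matching algorithm never removes an arm. After the initial pulls it maximizes the UCBV-type index
$$U_i=\hat r_i+\sqrt{\hat v_i\ell_t/z_i}+\ell_t/z_i,$$
which satisfies (1) with $\gamma=\kappa=1$. The levels follow one of three fixed schedules. Below, $C_0$ is a large absolute constant ($2^{60}$ suffices, and we have not optimized it).

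The first two schedules round the level of OCUCB up to a grid $y_1\ge\dots\ge y_m$:
$$\ell_t=C_0\min\{y_j:\ y_j\ge\log_2(T/t)\}.$$

- **Schedule (a)** uses $y_j=3\lambda_j$.
- **Schedule (b)** uses $y_j=\max\{1,\lambda_1(2A_m)^{1-j}\}$.

Both have at most $m$ rounds. The third schedule does not use $T$.

- **Schedule (c)** takes a power of two $x_0\ge2$ and sets $x_j=2^{x_{j-1}}$. Epoch $p\ge0$ consists of the steps in $(K2^p,K2^{p+1}]$. An epoch $p\ge1$ opens with one *burst* for each $j\ge1$ such that $x_{j-1}$ divides $p$, in decreasing order of $j$. Burst $j$ lasts $\lfloor K2^px_j^{-3}\rfloor$ steps and has level $C_0\min\{x_j,p\}$. All other steps have level $C_0x_0$.

## 3 Main Results

**Theorem 1 (Lower Bounds).** *Consider a round-limited UCB algorithm that uses at most $m\ge1$ rounds in its first $T$ steps.*

*(a) If $R_T\le D\sqrt{KT}$ on every instance, then $D\ge c\sqrt{\lambda_m}$.*

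*(b) If $R_T\le A\,K\operatorname{Log}(T\Delta^2/K)/\Delta$ on every instance with a positive gap, then $A\ge c\max\{A_m/m,\ A_{2m}\}$.*

*(c) If $R_t\le D\sqrt{Kt}$ on every instance for all $t\le T$, then $D\ge c\sqrt{1+\lambda_1/m}$.*

*Proof (Outline).* Suppose one round covers the steps from $t/u$ to $t$. If most levels are well below $\ln u$, a moderately unlucky run of rewards shuts an arm out until time $t$. That arm could have been optimal. If instead many levels are at least of order $\ln u$, a constant fraction of the pulls is wasted when the gaps equal $\sqrt{K\ln u/t}$. Each guarantee therefore limits how long a round can be, and we count the rounds needed to cover the horizon. ∎

**Theorem 2 (Upper Bounds).** *Staircase-UCBV satisfies the following for all $T\ge K$.*

*(a) With schedule (a),*
$$R_T\le C\sqrt{\lambda_mVT}+CK\lambda_1^2,\qquad\text{and hence}\qquad R_T\le C\sqrt{\lambda_mKT}.$$

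*(b) With schedule (b),*
$$R_T\le CA_m\frac V\Delta\operatorname{Log}\frac{T\Delta^2}V+CK\lambda_1\operatorname{Log}\frac1\Delta,\qquad\text{and hence}\qquad R_T\le CA_m\frac K\Delta\operatorname{Log}\frac{T\Delta^2}K.$$

*(c) With schedule (c), $R_t\le C\sqrt{x_0Kt}$ for all $t$, and at most $1+4\lambda_1/x_0$ rounds start by time $T$.*

**Corollary 1 (Number of Rounds).** *Fix sufficiently large constants $D$ and $A$. As $N\to\infty$, the least numbers of rounds that permit the three guarantees in Theorem 1 are $\log^*N\pm O(1)$, $\Theta(\log\log N)$ and $\Theta(\log N)$, respectively. With $O(\log\log N)$ rounds, one algorithm meets the first two guarantees together.*

*Discussion:* With one round the best gap-independent regret is of order $\sqrt{KT\log N}$. A single reset reduces it to $\sqrt{KT\log\log N}$, and a second to $\sqrt{KT\log\log\log N}$. Fixed schedules with a common level attain these rates. So data-driven tuning, separate levels for the arms and elimination between rounds together gain only a constant factor.

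It matters that a round's length is fixed when it starts. With two arms, UCB-Improved samples uniformly until a data-dependent time and then commits, and its regret is $O(\sqrt T)$. Unrestricted mid-round elimination would thus escape Theorem 1. The elimination test of EUCBV does not.

**Theorem 3 (EUCBV).**

*(a) Theorem 1 also holds for the EUCBV rule with any preset nonincreasing levels that take at most $m$ values.*

*(b) There are absolute constants $c,T_0>0$ with the following property. Let $T\ge\max\{T_0,K^{2.4}\}$, $\rho\ge0$ and $\psi T\ge2^{M+1}$. Then the published EUCBV algorithm has $R_T\ge c\sqrt{KT\ln T}$ on some instance.*

*Discussion:* The condition on $\psi$ only keeps the levels nonnegative. For the recommended values $\rho=\frac12$ and $\psi=T/K^2$, Case (a) in the proof of Lemma 3 applies, so the bad instance has deterministic rewards. For $K=2$, Theorem 1 of Mukherjee et al. would give bounded regret on this instance. That theorem is therefore false as stated, as is the claimed $O(\sqrt{KT})$ worst-case bound. One faulty step is their Lemma 6, which fails for small variances. Our Theorem 2(b) is a valid bound of a similar form, with an added term for the range of the rewards and without the condition $T\ge K^{2.4}$.

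## 4 Proofs

Let $\mathbb P_0$ denote the law of the interaction when all arms are Bernoulli$(\frac12)$. Let $\bar R_t$ be the supremum of $R_t$ over instances whose positive gaps lie within a factor two of each other.

Fix a large constant $\bar u=\bar u(\kappa)$. Call a pair of reals $(t,u)$ *admissible* if
$$u\ge\bar u,\qquad Ku^4\le t\le T,\qquad\bar R_t\le u^{1/4}\sqrt{Kt}.$$
Let $f(t,u)$ be the supremum of $R_t/(t\Delta)$ over instances whose positive gaps all equal $\Delta=\sqrt{K\ln u/t}$. Let $E(t,u)$ be the event that a single round contains all the steps in $(t/u,t]$.

**Lemma 1.** *For any algorithm, any arm $b$, and reals $n\ge1$ and $4n\le\theta\le t$,*
$$\mathbb P_0\big(z_b(\theta)\le n\big)^2\le12\,\bar R_t\sqrt n/\theta.$$

**Lemma 2.** *For a round-limited UCB algorithm and an admissible pair $(t,u)$,*
$$\mathbb P_0\big(E(t,u)\big)\le C\big(u^{-c}+f(t,u)\big).$$

**Lemma 3.** *Consider the EUCBV rule and an admissible pair $(t,u)$. Suppose there is a number $\ell$ such that, in every run, all levels up to time $t$ are at least $\ell$ and all levels in $(t/u,t]$ are at most $2\ell$. Then $f(t,u)\ge c$.*

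For the upper bounds, put $B=2^{24}$. Call a schedule with levels at least $C_0$ *safe* if, for every step $t\le T$, there are sets of steps $S_k\subset(K,t)$, one for each $k\ge1$ with $KB^k\le t$, such that:

- all of $S_{k+1}$ precedes all of $S_k$;
- $|S_k|\ge t\,64^{-k}$;
- the level is at least $C_0k$ throughout $S_k$.

Among the first $T$ steps, let $\bar\ell$ be the largest level and $L(x)$ the number of steps with level above $x$. Let $Z(\epsilon)$ be the number of pulls of arms with gap above $\epsilon$.

**Lemma 4.** *For Staircase-UCBV with a safe schedule, and for all $\epsilon\in(0,1]$ and $x\ge1$,*
$$\mathbb E[Z(\epsilon)]\le C\Big(\frac{xV}{\epsilon^2}+\frac{K\bar\ell}\epsilon\Big)+L(x).$$

**Lemma 5.** *Schedules (a), (b) and (c) are safe.*

### Proof of Theorem 1

We first reduce to $D,A\ge1$ by the classical argument of Auer et al. (2002). Some arm has at most $N$ expected pulls under $\mathbb P_0$. Raise its mean by $\Delta=\frac18\sqrt{K/T}$. The divergence between the two laws of the interaction is at most $4N\Delta^2=1/16$. By Pinsker's inequality, the arm now has at most $3T/4$ expected pulls, so $R_T\ge\sqrt{KT}/32$. Thus $D,A\ge1/256$, and after multiplying them by $256$ we may assume $D,A\ge1$.

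Given $u_0,\dots,u_{J-1}\ge\bar u$, define
$$w_0=1,\qquad w_{j+1}=w_ju_j,\qquad t_j=T/w_j,\qquad E_j=E(t_j,u_j).$$
Suppose that $N\ge w_J^4$. Then $t_j\ge Ku_j^4$ for all $j<J$. The windows $(t_{j+1},t_j]$ are disjoint. If $E_j$ fails, a round other than the first starts in window $j$. Taking expectations gives
$$m\ge1+J-\sum_{j<J}\mathbb P_0(E_j).\tag{2}$$
In each case we choose the $u_j$ so that Lemma 2 contradicts (2), which proves $N<w_J^4$. Throughout, $C_1$ is a sufficiently large constant.

**Case (a).** Let $J=m$, $d=C_1D^2$ and $\log_2u_j=dw_j^3$. The pairs $(t_j,u_j)$ are admissible, since
$$\bar R_{t_j}\le D\sqrt{w_j}\sqrt{Kt_j}\le u_j^{1/4}\sqrt{Kt_j}.$$
Also
$$f(t_j,u_j)\le D\sqrt{w_j/\ln u_j}\le\frac2{\sqrt{C_1}\,w_j}.$$
As $w_j\ge2^j$, Lemma 2 gives $\sum_j\mathbb P_0(E_j)<1$, contradicting (2). So $N<w_m^4$.

Put $v_j=8dw_j^3$. Then $w_{j+1}\le2^{v_j/4}$, and so $v_{j+1}\le8d\,2^{3v_j/4}\le2^{v_j}$. We also have $N<2^{v_{m-1}}$. Applying $\operatorname{Log}$ a total of $m$ times yields $\lambda_m\le v_0=8C_1D^2$.

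**Case (b).** Let $(J,p)$ be either $(m,\frac1{2m})$ or $(2m,\frac12)$. Put $q=C_1A/p$ and $\log_2u_j=q^{j+1}\log_2q$. Both $\log_2w_j$ and $\log_2\ln u_j$ are at most $2q^j\log_2q$.

We have $\bar R_T\le2A\sqrt{KT}$. This follows from $R_T\le2T\Delta$ when $N\Delta^2\le1$, and from the hypothesis and $\operatorname{Log}y\le2\sqrt y$ otherwise. Since $2A\sqrt{w_j}\le q^{2q^j}\le u_j^{1/4}$, the pairs are admissible. The hypothesis also gives
$$f(t_j,u_j)\le\frac{A\operatorname{Log}(w_j\ln u_j)}{\ln u_j}\le\frac{6A}q.$$
By Lemma 2, $\mathbb P_0(E_j)\le CA/q\le p$. This contradicts (2) for both choices of $(J,p)$.

Hence $\lambda_1\le8q^J\log_2q$. Either $q\ge\lambda_1\ge A_J$, or $\log_2q\le\lambda_2$ and then $q\ge A_J/8$. In both cases $A\ge pA_J/(8C_1)$, which gives the two claimed bounds.

**Case (c).** Let $J=2m$ and $\log_2u_j=C_1D^2$. The pairs are admissible, and $f(t_j,u_j)\le D/\sqrt{\ln u_j}\le2/\sqrt{C_1}$. Thus $\mathbb P_0(E_j)\le\frac12$, contradicting (2). So $\lambda_1\le8mC_1D^2$. Together with $D\ge1$, this proves the claim. ∎

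### Proof of Theorem 2

By Lemma 5, we may apply Lemma 4 in the identity $R_T=\int_0^1\mathbb E[Z(\epsilon)]\,d\epsilon$. We begin with a general consequence. Suppose that, for some $\bar x\ge1$,
$$L(x)\le T(\bar x/x)^3\quad\text{for all }x\ge\bar x.\tag{3}$$
Let $\epsilon_0=\sqrt{\bar xV/T}$. For $\epsilon\ge\epsilon_0$, choose $x=\bar x\sqrt{\epsilon/\epsilon_0}$. Then both $xV/\epsilon^2$ and $L(x)$ are at most $T(\epsilon_0/\epsilon)^{3/2}$. Using also $Z(\epsilon)\le T$, we get
$$R_T\le C\sqrt{\bar xVT}+C\int_0^1\min\Big\{T,\frac{K\bar\ell}\epsilon\Big\}d\epsilon\le C\sqrt{\bar xVT}+C\min\Big\{K\bar\ell\lambda_1,\sqrt{\bar\ell KT}\Big\}.\tag{4}$$
For schedules (a) and (b), note that $L(C_0y_j)\le T2^{-y_j}$, $L(C_0y_1)=0$ and $\bar\ell\le3C_0\lambda_1$.

**Case (a).** If $C_0y_{j+1}\le x<C_0y_j$, then
$$L(x)\le T2^{-3\lambda_{j+1}}\le T\lambda_j^{-3}\le T(3C_0/x)^3.$$
So (3) holds with $\bar x=3C_0\lambda_m$, and (4) gives the first bound. For the second, take $V=K$ and use $\lambda_1^2\le C\sqrt N$.

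**Case (b).** We have $y_m=\max\{1,2A_m\lambda_22^{-m}\}$. If $\lambda_2\ge4$, then $\log_2A_m\ge\lambda_2/(2m)\ge\lambda_22^{-m}$. Otherwise $\lambda_22^{-m}\le2$. In either case $y_m\le4A_m\operatorname{Log}A_m$.

Put $\xi=T\epsilon^2/V$. We claim that
$$\mathbb E[Z(\epsilon)]\le CA_m\frac V{\epsilon^2}\operatorname{Log}\xi+\frac{CK\lambda_1}\epsilon.$$
If $\xi\le A_m$, this follows from $Z(\epsilon)\le T$. Otherwise let $y$ be the smallest grid value that is at least $\operatorname{Log}\xi$, or $y_1$ if there is none. Then $y\le4A_m\operatorname{Log}\xi$ and $L(C_0y)\le T/\xi=V/\epsilon^2$. Lemma 4 with $x=C_0y$ proves the claim.

The first bound now follows from $R_T=\Delta\,\mathbb E[Z(\Delta/2)]+\int_\Delta^1\mathbb E[Z(\epsilon)]\,d\epsilon$. For the second, take $V=K$ and use $\lambda_1\le3\operatorname{Log}(N\Delta^2)\operatorname{Log}(1/\Delta)$ and $\operatorname{Log}^2(1/\Delta)\le4/\Delta$.

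**Case (c).** The epochs that start by time $T$ have total length at most $2T$. For $x\ge C_0x_0$, this gives
$$L(x)\le2T\sum_{j:\,x_j>x/C_0}x_j^{-3}\le4T(C_0/x)^3.$$
So (3) holds with $\bar x=C_0x_0$. Also $\bar\ell\le C_0\max\{x_0,\lambda_1\}$, and (4) yields $R_T\le C\sqrt{x_0KT}$. The schedule does not depend on $T$, so the bound holds at all times. It is trivial before time $K$.

At most $\sum_{j\ge1}\lambda_1/x_{j-1}\le2\lambda_1/x_0$ bursts start by time $T$, and each adds at most two rounds. ∎

### Proof of Theorem 3

**Case (a).** Define the rounds as the maximal intervals of constant level. Then $E(t,u)$ is deterministic. If it holds for an admissible pair, Lemma 3 gives $f(t,u)\ge c$. So the conclusion of Lemma 2 remains true, and the proof of Theorem 1 applies unchanged.

**Case (b).** Take $t=T$ and $u=T^{1/13}$. Since $K\le T^{5/12}$, we have $Ku^4\le T$. Let $\ell$ be the level of round $M+1$, which is the smallest level.

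If $\psi T\ge4^{M+1}$, every level is at most $2\ell$. Otherwise $\ln(\psi T)\le\ln(4T)$. For $T\ge T_0$, the last round then starts by step
$$CK\sqrt T\ln T\le CT^{11/12}\ln T\le T/u.$$
In both cases the levels are as required in Lemma 3.

If $(T,u)$ is admissible, that lemma gives an instance with $R_T\ge c\sqrt{KT\ln u}$. If it is not, then $\bar R_T>T^{1/52}\sqrt{KT}$. Either bound proves the claim. ∎

## 5 Conclusion and Future Works

Optimistic sampling with occasional resets needs about $\log^*N$ rounds for the minimax rate, order $\log\log N$ for the gap-dependent rate, and order $\log N$ for the anytime rate. All three lower bounds come from one restriction on the length of a round. The minimax and anytime trade-offs are tight for every $m$. In the gap-dependent trade-off, our bounds differ by a factor of order at most $m$, and we leave this gap open. It would also be useful to find practical constants for the schedules, which we have not tested numerically.

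## 6 Appendix

We draw an infinite sequence of rewards for each arm in advance, independently of the algorithm's randomness. Two standard tools are used.

*Change of measure.* Suppose $\mathbb P$ and $\mathbb Q$ differ only in one arm, which is Bernoulli$(p)$ under $\mathbb P$ and Bernoulli$(q)$ under $\mathbb Q$. If an event $F$ depends on that arm only through its first $n$ rewards, the Cauchy–Schwarz inequality gives
$$\mathbb P(F)^2\le\mathbb Q(F)\Big(1+\frac{(p-q)^2}{q(1-q)}\Big)^n.\tag{5}$$

*Maximal inequalities.* Let $\bar Y_z$ be the mean of $z$ i.i.d. centered variables that lie in an interval of length one and have variance at most $\sigma^2$. For real $n,\eta>0$,
$$\mathbb P\Big(\sup_{z\ge n}\bar Y_z>\eta\Big)\le\min\Big\{e^{-2n\eta^2},\ e^{-n\eta^2/(2\sigma^2+2\eta)}\Big\}.\tag{6}$$
These are the Hoeffding and Bernstein bounds. They hold for the supremum by Doob's inequality, since $(\bar Y_z)$ is a reverse martingale.

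### 6.1 Proof of Lemma 1

Let $F=\{z_b(\theta)\le n\}$. Obtain $\mathbb Q$ from $\mathbb P_0$ by raising the mean of $b$ by $\Delta=1/(4\sqrt n)$. By (5), $\mathbb P_0(F)^2\le e^{1/3}\mathbb Q(F)$. On $F$, the other arms receive at least $\theta-1-n\ge\theta/2$ pulls. Hence $\bar R_t\ge\mathbb Q(F)\Delta\theta/2$. Combining the two inequalities proves the lemma. ∎

### 6.2 Proof of Lemma 2

Set
$$s=t/u,\qquad\bar n=t/K,\qquad n=\lceil16s/K\rceil,\qquad\underline n=\bar n/u^3,\qquad\alpha=(64\kappa+64)^{-2},\qquad x=\alpha\ln u.$$
Then $u^3\le n\le17\bar n/u$ and $\underline n\ge u\ge x$. At most $K/16$ arms have $z_i(s)\ge n$. Lemma 1 and admissibility give, for every arm $i$,
$$\mathbb P_0\big(z_i(t)\le2n\big)\le Cu^{-1/8},\qquad\mathbb P_0\big(z_i(s)\le\underline n\big)\le Cu^{-1/8}.\tag{7}$$

The event $E=E(t,u)$ is determined by the first $\lfloor s\rfloor$ steps and the algorithm's randomness. So are the active set and the levels of the round covering $(s,t]$. On $E$, call an arm *high* if it is active with level above $x$, and *low* otherwise. Let $E^+$ be the part of $E$ on which at least $\lfloor K/2\rfloor$ arms are high, and let $E^-=E\setminus E^+$.

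**Case (a): many low arms.** On $E^-$ there are at least $K/2+1$ low arms. Let $\delta=\sqrt{x/n}$. Call arm $i$ *regular* if $|\hat r_{i,z}-\frac12|\le\delta$ for all $z\ge n$. By (6) and Markov's inequality, more than $K/16$ arms are irregular with probability at most $32e^{-2x}$.

For an arm $b$, let $F_b$ be the event that all of the following hold:

- $E$ occurs and $b$ is low;
- $\hat r_{b,n}\le\frac12+\delta$;
- there is an integer $\theta\in[\lfloor s\rfloor,\lfloor t\rfloor]$ with $z_b(\theta)<n$, such that either $\theta=\lfloor t\rfloor$ or some active regular arm $a\ne b$ has $z_a(\theta)\ge n$.

Changing the rewards of $b$ after its $n$-th does not affect $F_b$.

Suppose $E^-$ occurs and at most $K/16$ arms are irregular. Let $\theta$ be the first time in $[\lfloor s\rfloor,\lfloor t\rfloor]$ at which an active regular arm has at least $n$ pulls, or $\lfloor t\rfloor$ if there is none. At time $\theta$, at most $K/16+1$ regular arms have $n$ or more pulls. So $F_b$ holds for at least $3K/8$ arms $b$. Therefore
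$$\frac1K\sum_b\mathbb P_0(F_b)\ge\frac38\big(\mathbb P_0(E^-)-32e^{-2x}\big).\tag{8}$$

Let $\eta=(4\kappa+4)\delta$, which is below $1/4$ when $\bar u$ is large. Let $Y_b$ be the event that rewards $n+1,\dots,2n$ of arm $b$ have mean at most $\frac12-\eta$. This event is independent of $F_b$. For Bernoulli$(\frac12-2\eta)$ rewards it would have probability at least $\frac12$, by (6). Hence (5), applied to these $n$ rewards, gives
$$\mathbb P_0(Y_b)\ge\tfrac14e^{-16n\eta^2}=\tfrac14u^{-1/16}.$$

We claim that $z_b(t)\le2n$ on $F_b\cap Y_b$. This is clear if $b$ is inactive or $\theta=\lfloor t\rfloor$. Otherwise, whenever $b$ has exactly $2n$ pulls during $(\theta,t]$, condition (1) gives
$$U_b\le\tfrac12+\tfrac{\delta-\eta}2+2\kappa\delta=\tfrac12-\tfrac32\delta.$$
Throughout this interval the regular arm $a$ has $U_a\ge\frac12-\delta$. So $b$ is not pulled again, which proves the claim.

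By (7), it follows that $\mathbb P_0(F_b)\le4u^{1/16}\cdot Cu^{-1/8}$. Substituting into (8) gives $\mathbb P_0(E^-)\le Cu^{-c}$.

**Case (b): many high arms.** On $E^+$, let $\mathcal H$ consist of the $\lfloor K/2\rfloor\ge K/3$ active arms with the largest levels, with ties broken by label. All of them are high.

Call arm $i$ *steady* if $|\hat r_{i,z}-\frac12|\le\frac18\sqrt{x/z}$ for all $z\in[\underline n,\bar n]$. Applying (6) on dyadic blocks shows that an arm is unsteady with probability at most $2(3\log_2u+1)e^{-x/64}\le Cu^{-c}$.

A steady arm with count in this range has $\hat v_i=\hat r_i(1-\hat r_i)\ge(3/8)^2$. If it is also high, (1) gives
$$U_i\ge\tfrac12+\tfrac14\,g(\ell_i/z_i).\tag{9}$$

For an arm $a$, let $G_a$ be the event that all of the following hold:

- $E^+$ occurs, $a\notin\mathcal H$ and $z_a(s)<n$;
- at least $K/4$ arms $i\in\mathcal H$ are steady and have $z_i(s)>\underline n$.

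By (7) and Markov's inequality, with probability at least $1-Cu^{-c}$ at most $K/12$ arms are unsteady or have $z_i(s)\le\underline n$. When this happens on $E^+$, the event $G_a$ holds for at least $3K/8$ arms. Thus some fixed arm $a$ satisfies
$$\mathbb P_0(G_a)\ge\tfrac38\,\mathbb P_0(E^+)-Cu^{-c}.$$

Obtain $\mathbb Q$ by raising the mean of $a$ by $\Delta=\sqrt{\ln u/\bar n}\le\frac14$. The event $G_a$ depends on arm $a$ only through its first $n$ rewards. By Pinsker's inequality,
$$|\mathbb Q(G_a)-\mathbb P_0(G_a)|\le\sqrt{2n}\,\Delta\le\sqrt{34\ln u/u}.$$
Let $G'$ be the part of $G_a$ on which $\hat r_{a,z}\le\frac12+2\Delta$ for all $z\ge\bar n$. By (6), $\mathbb Q(G')\ge\mathbb Q(G_a)-u^{-2}$.

Fix $\beta\in(0,1)$ with $\frac14\beta^{-1/2}>2\alpha^{-1/2}+\kappa$. We claim that on $G'$ the arms other than $a$ receive at least $\beta t/4$ pulls by time $t$. This is immediate if $z_a(t)\le\bar n+1$.

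Otherwise, $a$ is pulled at some step in $(s,t]$ when its count is already at least $\bar n$. In particular $a$ is active, so $\ell_a\le\ell_i$ for every $i\in\mathcal H$. At that step, for every such $i$,
$$U_a\le\tfrac12+2\Delta+\kappa\,g(\ell_a/\bar n)\le\tfrac12+\big(2\alpha^{-1/2}+\kappa\big)\,g(\ell_i/\bar n).$$
By (9), a steady arm $i\in\mathcal H$ with $\underline n<z_i\le\beta\bar n$ would have
$$U_i\ge\tfrac12+\tfrac14\beta^{-1/2}g(\ell_i/\bar n)>U_a.$$
So at least $K/4$ arms of $\mathcal H$ already have more than $\beta\bar n$ pulls each. This proves the claim.

Consequently $f(t,u)\ge\frac\beta4\mathbb Q(G')$, and hence $\mathbb P_0(E^+)\le C(u^{-c}+f(t,u))$. Adding the two cases proves the lemma. ∎

### 6.3 Proof of Lemma 3

Keep $s,\bar n,n$ as in Section 6.2. Now let $\alpha=1/2816$ and $x=\alpha\ln u$.

**Case (a): $\ell\ge x$.** Let arm 1 always pay $\Delta=\sqrt{\ln u/\bar n}$, and let the others always pay $0$. Put $\beta=(1+\alpha^{-1/2})^{-2}$. At any level $\ell'\ge x$, a suboptimal arm with at most $\beta\bar n$ pulls has index at least
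$$\beta^{-1/2}\sqrt{2\ell'/\bar n}>\Delta+\sqrt{2\ell'/\bar n}.$$
Such an arm cannot be removed, since all lower confidence bounds are at most $\Delta$. It is also preferred to arm 1 whenever $z_1\ge\bar n$. So either $z_1(t)\le\bar n+1$, or every other arm has more than $\beta\bar n$ pulls. In both cases $f(t,u)\ge\beta/4$.

**Case (b): $\ell<x$.** We contradict admissibility by a change of measure in the manner of Lai and Robbins (1985). Put $\delta=4\sqrt{x/n}\le\frac14$. Under $\mathbb P$, let arm 1 always pay $\frac12$ and let the others be Bernoulli$(\frac12-\delta)$.

Some $b\ne1$ has $\mathbb E[z_b(s)]\le2s/K$. By Markov's inequality and (6), with probability at least $\frac34$ we have both $z_b(s)\le n$ and $\hat r_{b,n}\le\frac12-\frac34\delta$. During $(s,t]$, the bonus at count $n$ is below $\frac34\delta$. On this event, therefore, $b$ gets no $(n+1)$-th pull up to time $t$ while arm 1 survives.

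If arm 1 is removed by time $t/2$ with probability at least $\frac14$, then $R_t\ge\delta t/16$. Otherwise $F=\{z_b(t/2)\le n\}$ has $\mathbb P(F)\ge\frac12$. In that case obtain $\mathbb Q$ by raising the mean of $b$ to $\frac12+\delta$. By (5),
$$\mathbb Q(F)\ge\tfrac14e^{-22n\delta^2}=\tfrac14u^{-1/8},$$
so the regret under $\mathbb Q$ is at least $u^{-1/8}\delta t/16$.

All positive gaps in these two instances are $\delta$ or $2\delta$. Since $\delta t\ge c\sqrt{uKt}$, we obtain $\bar R_t\ge cu^{3/8}\sqrt{Kt}$. This contradicts admissibility when $\bar u$ is large. ∎

### 6.4 Proof of Lemma 4

**Step 1: concentration.** For $\eta>0$, put
$$h_i(\eta)=\frac{\sigma_i^2}{\eta^2}+\frac1\eta,\qquad H(\eta)=\frac V{\eta^2}+\frac{K\bar\ell}\eta.$$
Dividing $\eta$ by $a\ge1$ multiplies each of these by a factor in $[a,a^2]$.

Write $X$ for a reward of arm $i$. Let $\tau_i(\eta)$ be the last $z$ at which the average of the first $z$ values of $X-r_i$, or of $(X-r_i)^2-\sigma_i^2$, exceeds $\eta$ in absolute value. Set $\tau_i(\eta)=0$ if there is no such $z$. Both variables have variance at most $\sigma_i^2$, so (6) gives
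$$\mathbb P\big(\tau_i(\eta)\ge y\big)\le4e^{-y/(2h_i(\eta))},\qquad\|\tau_i(\eta)\|_2\le6h_i(\eta).\tag{10}$$
If $z_i>\tau_i(\eta)$, then $\sigma_i^2-2\eta\le\hat v_i\le\sigma_i^2+\eta$. By the AM–GM inequality, the index at level $\ell$ then satisfies
$$\sigma_i\sqrt{\frac\ell{z_i}}+\frac\ell{2z_i}-2\eta\ \le\ U_i-r_i\ \le\ \sigma_i\sqrt{\frac\ell{z_i}}+\frac{3\ell}{2z_i}+\frac{3\eta}2.\tag{11}$$

**Step 2: the optimal arm is pulled often enough.** Fix a step $t>K$. For $k\ge0$, define $\eta_k$ by $H(\eta_k)=tB^{-k}$, and put $n_k=h_*(\eta_k)$. Then $n_k$ decreases to zero and $n_{k+1}\ge n_k/B^2$.

Consider $k\ge1$ with $n_k\ge1$. Then $\eta_k\le2$, so $tB^{-k}\ge K$ and the set $S_k$ exists. Define
$$\phi(\ell)=\sigma_*\sqrt{\ell/n_k}+\ell/n_k,\qquad W_k=\sum_i\Big(\tau_i(\eta_k/24)+\frac{256\sigma_i^2}{\eta_k^2}+\frac{24\bar\ell}{\eta_k}\Big).$$
Direct substitution gives $h_*(\phi(\ell))\le n_k/\ell$. In particular, $\phi(\ell)\ge\sqrt\ell\,\phi(1)\ge\sqrt\ell\,\eta_k$ for $\ell\ge1$.

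Say that stage $k$ *fails* if $\tau_*(\phi(C_0k)/8)>n_{k+1}$ or $W_k\ge|S_k|$. By (10) and Minkowski's inequality, $\|W_k\|_2\le CtB^{-k}$. So stage $k$ fails with probability at most
$$4e^{-C_0k/(128B^2)}+C(64/B)^{2k}\le CB^{-3k/2}.$$

Suppose stage $k$ does not fail and $z_*>n_{k+1}$ when $S_k$ begins. We claim that $z_*>n_k$ when $S_k$ ends. If not, then at every step of $S_k$, with level $\ell$, the left side of (11) gives
$$U_*-r_*\ge\phi(\ell)/4\ge\sqrt\ell\,\eta_k/4.$$
The pulled arm $i$ then has $U_i-r_i\ge\sqrt\ell\,\eta_k/4$ as well. By the right side of (11), its count is at most the $i$-th summand of $W_k$. Each arm is pulled at most once at each count, so $|S_k|\le W_k$. This is a contradiction.

Now use downward induction, starting from the largest $k$ with $n_k\ge1$. There the initial pull ensures $z_*>n_{k+1}$. We obtain
$$\mathbb P\big(z_*(t-1)\le n_k\big)\le CB^{-3k/2}.$$
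This bound holds trivially when $k=0$ or $n_k<1$, so it holds for all $k\ge0$.

For $t\ge H(\eta)$, put $a=(t/H(\eta))^{1/8}$ and $k=\lfloor\log_Ba^6\rfloor$. Then $H(\eta/a)\le ta^{-6}\le H(\eta_k)$, so $\eta_k\le\eta/a$ and $n_k\ge a\,h_*(\eta)$. With (10), this gives
$$\mathbb P\big(z_*(t-1)\le\tau_*(\eta)\big)\le4e^{-a/2}+Ca^{-9}\le C\big(H(\eta)/t\big)^{9/8}.$$
Summing over $t$, the expected number of steps with $z_*\le\tau_*(\eta)$ is at most $CH(\eta)$.

**Step 3: counting the pulls.** Set aside the first $K$ steps, the $L(x)$ steps with level above $x$, and the steps with $z_*\le\tau_*(\epsilon/2)$. At every other step, $U_*\ge r_*-\epsilon/2$. If an arm $i$ with $\Delta_i>\epsilon$ is pulled at such a step, then $U_i-r_i>\epsilon/2$. By (11), this forces
$$z_i\le\tau_i(\epsilon/9)+36x\sigma_i^2/\epsilon^2+9\bar\ell/\epsilon.$$
Summing over $i$, and using (10) and Step 2, proves the lemma. ∎

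### 6.5 Proof of Lemma 5

For schedules (a) and (b), let $S_k$ consist of the steps in $(t2^{-k-1},t2^{-k}]$. Each such step $s$ has $\log_2(T/s)\ge k$, so its level is at least $C_0k$. The other conditions follow from $t\ge KB^k$.

For schedule (c), let $t$ lie in epoch $P+1$. The condition $KB^k\le t$ implies $k\le P/2$. We assign to each such $k$ a block of at least $t\,16^{-k}$ consecutive steps with level at least $C_0k$.

- If $k\le x_0$, take the second half of epoch $P$. It contains no bursts and has at least $t/8$ steps.
- If $x_{j-1}<k\le x_j$, take burst $j$ of epoch $p_j$, where $p_j$ is the largest multiple of $x_{j-1}$ not exceeding $P$. Then $p_j>P-k\ge k$, so the level is at least $C_0k$. Since $K2^{p_j}\ge t/(4x_j)$ and $x_j\le2^{k-1}$, the length is at least $\lfloor t/(4x_j^4)\rfloor\ge t\,16^{-k}$.

As $x_{j-1}$ divides $x_j$, we have $p_{j+1}\le p_j$. By the order of the bursts, a larger $k$ therefore receives the same block or an earlier one. If the block for $k$ has $n$ steps, let $S_k$ consist of its positions in $(n2^{-k},n2^{1-k}]$. These sets are correctly ordered, and $|S_k|\ge t\,32^{-k}-1\ge t\,64^{-k}$. ∎

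### 6.6 Proof of Corollary 1

Theorem 1(a) gives $\lambda_m\le(D/c)^2$, so $m\ge\log^*N-O(1)$. Theorem 2(a) with $m=\max\{1,\log^*N\}$ matches this.

Theorem 1(b) gives $A_{2m}\le A/c$, so $m=\Omega(\log\log N)$. Conversely, $m=\lceil\lambda_2\rceil$ gives $A_m\le2$ in Theorem 2(b). For this $m$, consecutive grid values are within a factor four and $y_m\le8$. Thus $L(x)\le T2^{-x/(4C_0)}$ for $x\ge8C_0$. Condition (3) then holds with an absolute constant $\bar x$, and (4) shows that the same algorithm has $R_T\le C\sqrt{KT}$.

Theorem 1(c) gives $m=\Omega(\log N)$. Conversely, for any $m$, let $x_0$ be the least power of two exceeding $\max\{1,4\lambda_1/m\}$. By Theorem 2(c), at most $m$ rounds start by time $T$, and $R_t\le C\sqrt{(1+\lambda_1/m)Kt}$ for all $t$. Taking $m=\lceil\lambda_1\rceil$ completes the proof. ∎
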